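\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\frob}[1]{\lVert #1\rVert_F}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathrm{op}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Minimax Rate of Low-Rank Adaptation\\ for Every Input Spectrum}
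\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adaptation (LoRA) fits a rank-$r$ correction to a frozen $d\times d$ layer. For bounded inputs, a Lipschitz model and a quadratically growing risk, Arunan (2026) bounded its excess risk by $O(rd\log n/n)$ and conjectured that the logarithm is removable. We show that the factor $r$ is removable too: the worst-case rate in that model is $\Theta(d/n)$ at every rank. This is a case of a general formula for the minimax excess risk in terms of the top $r$ eigenvalues of the input second moment, the growth constant, the Bernstein constant and the radius of the class. Empirical risk minimization attains the formula at every sample size, without convexity, smoothness, or input moments beyond the second. For $n\ge rd$ and parameters satisfying a natural compatibility condition, a lower bound in the same model matches it up to an absolute constant. The formula also shows that $rd\log n/n$ is the exact order when only the Bernstein condition is assumed, and it determines the worst-case cost of over-ranking. Choosing the rank on a held-out sample attains the rate of the unknown true rank with no additive penalty.
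\end{abstract}

\noindent\textbf{Keywords:} Low-rank adaptation, Minimax rates, Vector contraction, Heavy-tailed inputs, Rank selection

\section{Introduction}\label{sec:intro}

LoRA \citep{hu} adapts a pretrained predictor $x\mapsto g(W_0x)$ by adding a matrix $\Delta$ of rank at most $r$ to the frozen weights $W_0\in\R^{d\times d}$. The function $g$ stands for everything above the adapted layer and may be a deep network. Since $\Delta$ has about $rd$ free parameters, one expects an excess risk of about $rd/n$ from $n$ examples.

\citet[Theorem~1]{arunan} gives the bound $O(rd\log n/n)$ for empirical risk minimization (ERM), assuming bounded inputs, a bounded Lipschitz loss and quadratic growth of the risk. That paper asks whether the logarithm is needed, and whether the rank can be selected from data at the optimal rate. It also gives a lower bound of order $rd/n$, but for Gaussian trace regression. The inputs there are $d\times d$ matrices, so that problem lies outside the model of the upper bound, and the optimal rate for $g(Wx)$ is left undetermined. We determine it here.

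\subsection{Contributions}

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of the input second moment, and let $G$ be the Lipschitz constant of the loss as a function of the output of the layer. Let $\lambda\ge0$ be the growth constant and $V\le\infty$ the Bernstein constant. Definition~\ref{def:rate} assigns a rate $\eps_r(n)$ to every choice of parameters. If $\lambda>0$, $V<\infty$ and $n$ is large, then
\begin{equation}\label{eq:intro}
 \eps_r(n)=\frac{Vd}{n}\sum_{i=1}^r\log\Bigl(1+\frac{G^2s_i}{\lambda V}\Bigr)
 \;\le\;\frac{G^2d\,(s_1+\dots+s_r)}{\lambda n}.
\end{equation}
The last expression bounds $\eps_r(n)$ for all $n$ and $V$.

\paragraph{Theorem~\ref{thm:upper} (Upper bound).}
The expected excess risk of rank-$r$ ERM is at most twice the approximation error plus $C\eps_r(n)$. Only second moments of the input are used. If $\norm{x}\le\rho$, the eigenvalues sum to at most $\rho^2$, so the estimation error is at most $CG^2\rho^2d/(\lambda n)$. This improves the rate of \citet{arunan} by the factor $r\log n$.

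\paragraph{Theorem~\ref{thm:lower} (Lower bound).}
For every spectrum, and all compatible values of the other parameters, every estimator has worst-case excess risk at least $c\,\eps_r(n)$ once $n\ge rd$. The hard problems have the form $g(Wx)$, with bounded inputs and bounded loss. The constants $c$ and $C$ are absolute.

\paragraph{Theorem~\ref{thm:rank} (Rank selection).}
Rank-$r$ ERM can pay the full $\eps_r(n)$ even if the best adaptation is zero. Hold-out selection pays only $O(\eps_{r^*}(n))$ for a target of rank at most $r^*$, without knowing $r^*$, $\lambda$, $V$ or the spectrum.

\subsection{Practical implications}

Under quadratic growth alone, using rank $r$ in place of $r^*$ multiplies the worst-case error of ERM, for large $n$, by a factor of order
\[
 (s_1+\dots+s_r)/(s_1+\dots+s_{r^*}).
\]
This is $r/r^*$ for isotropic inputs. It is bounded when the top $r^*$ directions carry a constant share of the input energy. The ratio depends only on the inputs to the layer, so it can be estimated without labels.

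\subsection{Techniques and novelty}

The upper bound starts from the vector contraction inequality of \citet{maurer}. Applied directly, it gives a bound in terms of the empirical spectrum, which can be much larger than the population spectrum for heavy-tailed inputs. It also ignores the Bernstein condition. We solve the first problem by clipping inside the $r$-dimensional bottleneck of the adapter before contracting. For the second, we cut the localized class into cells adapted to the spectrum and contract within each cell. The logarithm of the number of cells and the squared complexity of one cell are both governed by the sum in \eqref{eq:intro}.

The lower bound hides a codeword in each of $r$ columns and uses $W_0x$ to tell $g$ which input it has received. These two devices come from \citet{magen} and \citet{schliserman}. Our additions are an allocation of radius, variance and sampling probability to the columns that matches every spectrum, and a construction that obeys the growth and Bernstein conditions and is hard for all estimators.

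\subsection{Paper organization}

Sections~\ref{sec:prelim} and~\ref{sec:main} give the setting and the theorems, and Section~\ref{sec:example} evaluates the rate. The three proofs occupy Sections~\ref{sec:upper}--\ref{sec:rank}. Sections~\ref{sec:related} and~\ref{sec:discussion} cover related work and limitations.

\section{Preliminaries and Setup}\label{sec:prelim}

\subsection{Notation}

The Euclidean, Frobenius and operator norms are $\norm{\cdot}$, $\frob{\cdot}$ and $\opnorm{\cdot}$. The standard basis of $\R^d$ is $e_1,\dots,e_d$, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants, not always the same.

\subsection{Statistical setup and the LoRA class}

The sample consists of $n$ independent pairs $z_j=(x_j,y_j)\in\R^d\times\R$ with law $P$ and empirical measure $P_n$. Given $W_0\in\R^{d\times d}$, $g:\R^d\to\R$, a loss $\ell$ and a radius $R>0$, put
\[
 \ell_\Delta(x,y)=\ell\bigl(g((W_0+\Delta)x),y\bigr),\qquad
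 \M_r=\{\Delta\in\R^{d\times d}:\rank\Delta\le r,\ \frob\Delta\le R\}
\]
for $1\le r\le d$. The excess risk relative to a target $\Delta^*\in\M_d$ is $\Ex(\Delta)=P(\ell_\Delta-\ell_{\Delta^*})$. An ERM over a compact set $T$ is any measurable minimizer of $P_n\ell_\Delta$ on $T$. The class $\{BA:\frob B\frob A\le R\}$ of \citet{arunan}, with $B,A^\top\in\R^{d\times r}$, is a compact subset of $\M_r$. Our upper bound covers all such subsets.

\subsection{Assumptions}

\begin{assumption}[Loss and model]\label{a:loss}
The loss takes values in $[0,M]$ and is $L$-Lipschitz in its first argument, and $g$ is $L_g$-Lipschitz. We write $G=LL_g>0$.
\end{assumption}

\begin{assumption}[Second moment]\label{a:input}
$\E xx^\top\preceq\Sigma$, where $\Sigma\neq0$ has eigenvalues $s_1\ge\dots\ge s_d\ge0$. We write $s_{[r]}=s_1+\dots+s_r$.
\end{assumption}

The next two assumptions refer to a set $T\subseteq\M_d$.

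\begin{assumption}[Growth]\label{a:growth}
For some $\lambda\ge0$, $\Ex(\Delta)\ge\lambda\frob{\Delta-\Delta^*}^2$ for all $\Delta\in T$.
\end{assumption}

\begin{assumption}[Bernstein condition]\label{a:bern}
For some $V\in[M,\infty]$, $P(\ell_\Delta-\ell_{\Delta^*})^2\le V\Ex(\Delta)$ for all $\Delta\in T$.
\end{assumption}

Both are optional. The choice $\lambda=0$ says only that no element of $T$ has smaller risk than $\Delta^*$, and $V=\infty$ means that Assumption~\ref{a:bern} is dropped. A positive number divided by zero is read as $\infty$.

\subsection{Complexity measure}

\begin{definition}[The rate]\label{def:rate}
For $\eta>0$ let
\[
 a(\eta)^2=\min\{\eta/\lambda,R^2\},\qquad b(\eta)^2=\min\{V\eta,M^2\},\qquad
 u_i(\eta)=\frac{G^2a(\eta)^2s_i}{b(\eta)^2},
\]
\[
 D_r(\eta)=d\sum_{i=1}^r\log(1+u_i(\eta)),\qquad \Psi_r(\eta)=b(\eta)^2D_r(\eta).
\]
The rate is $\eps_r(n)=\max\{\eta\in(0,M]:n\eta^2\le\Psi_r(\eta)\}$.
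\end{definition}

The quantities $a(\eta)$ and $b(\eta)$ measure the set $\{\Ex\le\eta\}$ in parameter space and in $L_2(P)$, and $D_r(\eta)$ acts as its dimension.

\begin{lemma}\label{lem:basic}
Write $\eps=\eps_r(n)$.
\begin{enumerate}
\item[(a)] The functions $a^2,b^2,\Psi_r$ are nondecreasing, and their ratios to $\eta$ are nonincreasing. For $\eta\le M$, $b(\eta)^2\ge M\eta$.
\item[(b)] If $\eps<M$, then $n\eps^2=\Psi_r(\eps)$, and $\Psi_r(\eta)\le n\eta\eps$ for all $\eta\ge\eps$.
\item[(c)] The rate is nondecreasing in $r$, and $\eps_r(m)\le(n/m)\eps_r(n)$ for $m\le n$.
\item[(d)] Under Assumptions~\ref{a:loss}--\ref{a:bern}, every $\Delta\in T$ with $\Ex(\Delta)\le\eta$ satisfies $\frob{\Delta-\Delta^*}\le2a(\eta)$ and
\[
 P(\ell_\Delta-\ell_{\Delta^*})^2\le\sigma(\eta)^2:=\min\{b(\eta)^2,4G^2a(\eta)^2s_1\}\le6\Psi_1(\eta)/d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The claims in (a) about $a$ and $b$ are immediate. For $t\ge0$, the map $(A,B)\mapsto B\log(1+tA/B)$ is homogeneous of degree one and nondecreasing in both variables, which gives the claims about $\Psi_r$. As $\Psi_r$ is positive and continuous, the rate is well defined and (b) follows. If $m\eta^2\le\Psi_r(\eta)$, then $\eta'=m\eta/n$ satisfies $n\eta'^2\le(m/n)\Psi_r(\eta)\le\Psi_r(\eta')$. With $\Psi_r\le\Psi_{r+1}$, this gives (c). Part (d) follows from the assumptions, the bound $\E\norm{Hx}^2\le s_1\frob H^2$, and the inequality $\min\{1,4u\}\le6\log(1+u)$.
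\end{proof}

\subsection{Standard tools}

We use symmetrization, the Sudakov--Fernique inequality, Gaussian concentration and volumetric covering bounds in their textbook forms \citep{vershynin}, along with three further results.

\paragraph{Vector contraction \citep{maurer}.}
Let $\tau_j$ be independent uniform signs, $\gamma_j$ independent standard Gaussian vectors in $\R^q$, and $h_j:\R^q\to\R$ be $1$-Lipschitz. For every bounded $K\subset(\R^q)^n$,
\begin{equation}\label{eq:contraction}
 \E\sup_{v\in K}\sum_j\tau_jh_j(v_j)\le\sqrt{\pi/2}\;\E\sup_{v\in K}\sum_j\langle\gamma_j,v_j\rangle.
\end{equation}

\paragraph{Talagrand's inequality \citep{bousquet}.}
Let $Z=\sup_f|(P_n-P)f|$ over a separable class with $|f|\le M$ and $Pf^2\le\sigma^2$. For $t>0$,
\begin{equation}\label{eq:talagrand}
 \PP\bigl(Z>2\E Z+C\sigma\sqrt{t/n}+CMt/n\bigr)\le e^{-t}.
\end{equation}

\paragraph{Hoffmann-J{\o}rgensen's inequality \citep[Proposition~6.7]{lt}.}
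Let $X_1,\dots,X_n$ be independent elements of a separable Banach space, and let $S^*=\max_{k\le n}\norm{X_1+\dots+X_k}$. For $s,t>0$,
\begin{equation}\label{eq:hj}
 \PP(S^*>3t+s)\le\PP(S^*>t)^2+\PP\bigl(\max\nolimits_j\norm{X_j}>s\bigr).
\end{equation}

\section{Main Results}\label{sec:main}

\subsection{Upper bound}

\begin{theorem}[Upper bound for ERM]\label{thm:upper}
Let $T\subseteq\M_r$ be compact and nonempty, and let Assumptions~\ref{a:loss}--\ref{a:bern} hold on $T$. For every $n\ge1$, any ERM $\hat\Delta$ over $T$ satisfies
\[
 \E\,\Ex(\hat\Delta)\le2\min_T\Ex+C\eps_r(n).
\]
For $\delta\in(0,1)$, with probability at least $1-\delta$ all empirical minimizers satisfy
\[
 \Ex(\hat\Delta)\le2\min_T\Ex+C\eps_r(n)+C\,\frac{(v+M)\log(e/\delta)}{n},
 \qquad v=\min\Bigl\{V,\frac{G^2s_1}{\lambda},\frac{n\eps_r(n)}{d}\Bigr\}.
\]
\end{theorem}

The target may have any rank. The approximation error $\min_T\Ex$ vanishes if $\Delta^*\in T$.

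\begin{remark}[Local growth]
\citet{arunan} states the growth condition near $\Delta^*$, although the proof there uses its consequence on the whole class. Suppose growth holds only near $\Delta^*$, and $\Delta^*$ is the unique risk minimizer in $T$. By compactness, growth then holds on $T'=T\cap\{\Ex\le\eta_0\}$ for some $\eta_0>0$. For large $n$, Theorem~\ref{thm:upper} with $\lambda=0$ and $V=\infty$ places all empirical minimizers in $T'$ with probability $1-\delta$. A second application, to $T'$, gives the same high-probability bound with probability $1-2\delta$.
\end{remark}

\subsection{Lower bound}

Fix $d,M,L,L_g,R,\Sigma,\lambda,V$. Let $\mathcal P_r$ be the set of problems $(W_0,g,\ell,P,\Delta^*)$ with $\Delta^*\in\M_r$ that satisfy Assumptions~\ref{a:loss}--\ref{a:bern} on all of $\M_d$. A bounded Lipschitz risk cannot grow arbitrarily fast. If some such problem has $\frob{\Delta^*}\le R/2$, then a rank-one perturbation of norm $R/2$ along the last eigenvector of $\Sigma$ shows that $\lambda R^2\le4\min\{M,GR\sqrt{s_d}\}$. We assume this inequality with a smaller constant:
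\begin{equation}\label{eq:compat}
 \lambda R^2\le\tfrac1{1600}\min\{M,\,GR\sqrt{s_d}\}.
\end{equation}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $1\le r\le d$ and $n\ge rd$, and assume \eqref{eq:compat}. There is a finite family of problems in $\mathcal P_r$, sharing $W_0$, $g$, $\ell$ and the law of $x$, on which every estimator $\hat\Delta$ with values in $\M_d$ has maximal expected excess risk at least $c\,\eps_r(n)$. Consequently
\[
 c\,\eps_r(n)\le\inf_{\hat\Delta}\sup_{\mathcal P_r}\E\,\Ex(\hat\Delta)\le C\eps_r(n).
\]
The problems in the family have $\norm x^2\le\tr\Sigma$. With $\eps=\eps_r(n)$, they also satisfy
\begin{equation}\label{eq:uppergrowth}
 \Ex(\Delta)\le C(1+u_1(\eps))\frac{\eps}{a(\eps)^2}\frob{\Delta-\Delta^*}^2\qquad(\Delta\in\M_d).
\end{equation}
\end{theorem}

In the setting of \citet{arunan}, the two theorems give the following statement, derived in Section~\ref{sec:example}.

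\begin{corollary}[Bounded inputs]\label{cor:bounded}
Suppose that $\norm x\le\rho$, that $\Delta^*$ lies in a compact set $T\subseteq\M_d$, and that Assumptions~\ref{a:loss} and~\ref{a:growth} hold with $\lambda>0$. For all $n$, ERM over $T$ satisfies
\[
 \E\,\Ex(\hat\Delta)\le C\,\frac{L^2L_g^2\rho^2}{\lambda}\cdot\frac dn.
\]
If $\lambda R^2\le c\min\{M,GR\rho/\sqrt d\}$ and $n$ is large enough, no estimator with values in $\M_d$ improves this worst-case bound by more than an absolute constant. This remains so for targets of rank at most one and risks with $\Ex(\Delta)\le C\lambda\frob{\Delta-\Delta^*}^2$ on $\M_d$.
\end{corollary}

\subsection{Rank selection}

Define the hold-out estimator $\hat\Delta_{\mathrm{ho}}$ as follows. For each $k=1,\dots,r$, compute an ERM over $\M_k$ on the first $\lceil n/2\rceil$ examples. Return the one with least loss on the remaining examples.

\begin{theorem}[Rank selection]\label{thm:rank}
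\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:lower}, there is a problem in $\mathcal P_r$ with $\Delta^*=0$ on which every ERM over $\M_r$ has $\E\,\Ex(\hat\Delta)\ge c\,\eps_r(n)$.
\item[(b)] If Assumptions~\ref{a:loss}--\ref{a:bern} hold on $\M_r$ and $n\ge2$, then
\[
 \E\,\Ex(\hat\Delta_{\mathrm{ho}})\le\min_{1\le k\le r}\Bigl\{4\min_{\M_k}\Ex+C\eps_k(n)\Bigr\}.
\]
In particular, the risk is at most $C\eps_{r^*}(n)$ if $\Delta^*\in\M_{r^*}$ with $1\le r^*\le r$.
\end{enumerate}
\end{theorem}

\section{Worked Examples}\label{sec:example}

\subsection{The four regimes}

Table~\ref{tab:rates} lists the rate according to which of the two optional assumptions hold.

\begin{table}[ht]
\centering
\caption{Order of the minimax excess risk for large $n$. The third row assumes $s_r>0$.}\label{tab:rates}
\medskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
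Growth & Bernstein & Rate\\
\midrule
$\lambda>0$ & $V=\infty$ & $G^2d\,s_{[r]}/(\lambda n)$\\
$\lambda>0$ & $V<\infty$ & $(Vd/n)\sum_{i\le r}\log(1+G^2s_i/(\lambda V))$\\
$\lambda=0$ & $V<\infty$ & $Vrd\log n/n$\\
$\lambda=0$ & $V=\infty$ & $M\bigl((d/n)\sum_{i\le r}\log(1+G^2R^2s_i/M^2)\bigr)^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Let $\bar\eps$ be the first entry. Since $\log(1+u)\le u$, we always have $\eps_r(n)\le\bar\eps$. Suppose $V=\infty$ and $\bar\eps\le\min\{M,\lambda R^2,\lambda M^2/(G^2s_1)\}$. For $\eta\le\bar\eps$ we then have $a(\eta)^2=\eta/\lambda$ and $u_1(\eta)\le1$. Hence $\Psi_r(\eta)\ge n\eta\bar\eps/2$ and $\eps_r(n)\ge\bar\eps/2$. In this range the coefficient in \eqref{eq:uppergrowth} is at most $C\lambda$.

The second entry equals $\eps_r(n)$ as soon as it is at most $\min\{\lambda R^2,M^2/V\}$. The fourth equals $\eps_r(n)$ as soon as it is at most $M$. In the third regime the rate eventually solves
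\[
 n\eps=Vd\sum_{i\le r}\log\bigl(1+G^2R^2s_i/(V\eps)\bigr),
\]
so it is asymptotic to $Vrd\log n/n$. Thus the Bernstein condition alone does not allow the logarithm to be removed.

\subsection{Bounded inputs}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
For the upper bound take $r=d$, $V=\infty$ and $\Sigma=\E xx^\top$, and use $\eps_d(n)\le\bar\eps$ with $s_{[d]}\le\rho^2$. For the lower bound take $r=1$, $V=\infty$ and $\Sigma=\frac{\rho^2}{2}\diag(1,1/d,\dots,1/d)$ in Theorem~\ref{thm:lower}, and use the first regime above.
\end{proof}

\subsection{Power-law spectra}

Let $\tr\Sigma=\rho^2$ and $s_i\propto i^{-p}$. Up to constants depending on $p$, the rate in the first regime is $G^2\rho^2/(\lambda n)$ times
\[
 d^{\,p}r^{1-p}\quad(0\le p<1),\qquad d\,\frac{\log(1+r)}{\log(1+d)}\quad(p=1),\qquad d\quad(p>1).
\]
For $\Sigma=I$, so that $\rho^2=d$, the rate is $G^2rd/(\lambda n)$. Theorem~\ref{thm:upper} gives this bound for every isotropic input law, however heavy its tails.

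\section{Proof of Theorem~\ref{thm:upper}: Upper Bound}\label{sec:upper}

An orthogonal change of input coordinates lets us assume $\Sigma=\diag(s_1,\dots,s_d)$, here and in the next two sections. Put $\HH_q=\{H\in\R^{d\times d}:\rank H\le q,\ \frob H\le1\}$ and
\[
 T_\eta=\{\Delta\in T:\Ex(\Delta)\le\eta\},\qquad
 Z_T(\eta)=\sup_{\Delta\in T_\eta}|(P_n-P)(\ell_\Delta-\ell_{\Delta^*})|,
\]
with $Z_T(\eta)=0$ if $T_\eta$ is empty. The first three steps bound $\E Z_T(\eta)$, and the fourth deduces the risk bounds.

\subsection{Step 1: Low-rank contraction under a second moment}

\begin{lemma}\label{lem:contract}
Let $(x_j,z_j)$ be i.i.d.\ with $\E x_1x_1^\top\preceq\diag(s_1,\dots,s_d)$, where $s_1\ge\dots\ge s_d$. For each $z$, let $\phi(\cdot,z):\R^d\to\R$ be $1$-Lipschitz and vanish at $0$. For all $n\ge1$ and $1\le q\le d$,
\[
 \E\sup_{H\in\HH_q}\Bigl|\sum_{j=1}^n\tau_j\phi(Hx_j,z_j)\Bigr|\le C\sqrt{nd\,s_{[q]}}.
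\]
\end{lemma}

\begin{proof}
We may assume $s_1>0$. Since $0\in\HH_q$ and the signs are symmetric, we may drop the absolute value at the cost of a factor $2$. Put
\[
 s=s_{[q]}/q,\qquad w=\sqrt{nd\,s_{[q]}},\qquad \kappa=ns/w.
\]
Split $x=x'+x''$, where $x'$ keeps the first $q$ coordinates. Then $\E\norm{x'}^2\le s_{[q]}$ and $\E x''x''^\top\preceq sI$. Write $H=UA$, where $U\in\R^{d\times q}$ has $\opnorm U\le1$ and $A\in\R^{q\times d}$ has $\frob A\le1$. Suprema over $U$ and $A$ range over these two balls. Let $\chi$ be the Euclidean projection of $\R^q$ onto the ball of radius $\kappa$.

For a $1$-Lipschitz $h:\R^q\to\R$, symmetrization and \eqref{eq:contraction} give
\begin{align*}
 \E\sup_A\sum_jh(Ax_j'')
 &\le n\sup_A\E h(Ax'')+3\,\E\Bigl\lVert\sum_j\tilde\gamma_jx_j''^\top\Bigr\rVert_F\\
 &\le n\sup_A\E h(Ax'')+3w.
\end{align*}
Here the $\tilde\gamma_j$ are standard Gaussian in $\R^q$, so the squared Frobenius norm has mean at most $nq\cdot ds=w^2$. We have $\E\norm{Ax''}^2\le s$. Apply the last display to $h(v)=\norm{v-\chi(v)}\le\norm v^2/(4\kappa)$ and to $h(v)=\norm{\chi(v)}^2/(2\kappa)$. Both functions are $1$-Lipschitz, and we obtain
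\begin{equation}\label{eq:clip}
 \E\sup_A\sum_j\norm{Ax_j''-\chi(Ax_j'')}\le4w,\qquad
 \E\Lambda^2\le7ns,
\end{equation}
where $\Lambda^2=\sup_A\sum_j\norm{\chi(Ax_j'')}^2$.

By the first bound, replacing $Hx_j$ with $Hx_j'+U\chi(Ax_j'')$ costs at most $4w$. After this replacement, \eqref{eq:contraction} in $\R^d$ bounds the expected supremum by $\sqrt{\pi/2}$ times
\[
 \E\Bigl\lVert\sum_j\gamma_jx_j'^\top\Bigr\rVert_F+\E\sup_UY_U,
 \qquad Y_U=\sup_A\sum_j\langle\gamma_j,U\chi(Ax_j'')\rangle.
\]
The first term is at most $w$. For the second, take a $\frac12$-net $\mathcal N$ of the operator-norm ball with $|\mathcal N|\le5^{dq}$. For fixed $A$ the sum is linear in $U$, so $\sup_UY_U\le2\max_{U\in\mathcal N}Y_U$.

Condition on the data. The map $v\mapsto U\chi(v)$ is $1$-Lipschitz, so Sudakov--Fernique gives, for each $U$,
\[
 \E_\gamma Y_U\le\E_{\tilde\gamma}\sup_A\sum_j\langle\tilde\gamma_j,Ax_j''\rangle
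 \le\Bigl(q\sum_j\norm{x_j''}^2\Bigr)^{1/2}.
\]
Each $Y_U$ is a $\Lambda$-Lipschitz function of $(\gamma_j)_j$. Gaussian concentration, followed by averaging over the data and \eqref{eq:clip}, yields
\[
 \E\max_{U\in\mathcal N}Y_U\le w+\sqrt{2dq\log5}\,\sqrt{7ns}\le6w.\qedhere
\]
\end{proof}

\subsection{Step 2: A cover adapted to the spectrum}

\begin{lemma}\label{lem:cover}
Let $u_1\ge\dots\ge u_d\ge0$, $J=\diag(\sqrt{1+u_i})$ and $q=\min\{2r,d\}$. Then $\HH_q$ can be covered by $N$ sets of diameter at most $4$ in the norm $H\mapsto\frob{HJ}$, where
\[
 \log N\le Cd\sum_{i\le r}\log(1+u_i).
\]
\end{lemma}

\begin{proof}
Let $k$ be the number of indices $i\le r$ with $u_i\ge1$. We cover the first $k$ columns of $HJ$ and the remaining columns separately.

The first block lies in an ellipsoid with semi-axes $\sqrt{1+u_i}$, $i\le k$, each repeated $d$ times. This ellipsoid contains the unit ball. By volume comparison, it is covered by at most
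\[
 3^{kd}\prod_{i\le k}(1+u_i)^{d/2}\le\prod_{i\le k}(1+u_i)^{5d/2}
\]
unit balls.

If $k<r$, then $u_i<1$ for all $i>k$, and the second block lies in one ball of radius $\sqrt2$. If $k=r$, the second block, padded with zero columns, lies in $\sqrt{1+u_r}\,\HH_q$. For $t\le1$, taking $(t/2)$-nets of the two factors in $H=UA$ covers $\HH_q$ by $(5/t)^{2dq}$ Frobenius balls of radius $t$. So the second block is covered by $(5\sqrt{1+u_r})^{4dr}$ unit balls. Since $u_r\ge1$, the logarithm of this number is at most $Cdr\log(1+u_r)$.

The products of these balls have diameter at most $2\sqrt3\le4$.
\end{proof}

\subsection{Step 3: The localized empirical process}

\begin{proposition}\label{prop:modulus}
Under the hypotheses of Theorem~\ref{thm:upper}, if $\eps=\eps_r(n)<M$, then $\E Z_T(\eta)\le C\sqrt{\eta\eps}$ for all $\eta\ge\eps$.
\end{proposition}

\begin{proof}
Since $T_\eta=T$ for $\eta\ge M$, we may assume that $\eta\le M$ and that $T_\eta$ contains some $\Delta_0$. Abbreviate $a,b,u_i$ and $D=D_r$, all evaluated at $\eta$. By Lemma~\ref{lem:basic}(d), $T_\eta\subseteq\Delta_0+4a\HH_q$ with $q=\min\{2r,d\}$. Lemma~\ref{lem:cover} splits $T_\eta$ into $N\le e^{CD}$ nonempty cells, in each of which $\frob{(\Delta-\Delta')J}\le16a$.

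Fix a cell $\mathcal C$ and $\Delta'\in\mathcal C$. For $\Delta\in\mathcal C$ we have $(\Delta-\Delta')x=H\tilde x$, where
\[
 H=\frac{(\Delta-\Delta')J}{16a}\in\HH_q,\qquad \tilde x=16aJ^{-1}x,\qquad
 \E\tilde x\tilde x^\top\preceq\frac{256\,b^2}{G^2}\diag\Bigl(\frac{u_i}{1+u_i}\Bigr).
\]
The diagonal entries are nonincreasing, and $d\sum_{i\le q}u_i/(1+u_i)\le2D$. Apply symmetrization and Lemma~\ref{lem:contract}, with input $\tilde x$ and
\[
 \phi(v,z)=G^{-1}\bigl[\ell\bigl(g((W_0+\Delta')x+v),y\bigr)-\ell_{\Delta'}(z)\bigr].
\]
This gives $\E\sup_{\Delta\in\mathcal C}|(P_n-P)(\ell_\Delta-\ell_{\Delta'})|\le Cb\sqrt{D/n}$. By Lemma~\ref{lem:basic}(d),
\[
 \E|(P_n-P)(\ell_{\Delta'}-\ell_{\Delta^*})|\le\sigma(\eta)/\sqrt n\le b\sqrt{6D/n}.
\]
Hence $Z_{\mathcal C}=\sup_{\Delta\in\mathcal C}|(P_n-P)(\ell_\Delta-\ell_{\Delta^*})|$ has mean at most $Cb\sqrt{D/n}$.

If $N\ge2$, apply \eqref{eq:talagrand} to each $Z_{\mathcal C}$ with $\sigma=b$, take a union bound and integrate. Since $1+\log N\le3\log N\le CD$, we get
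\[
 \E Z_T(\eta)\le Cb\sqrt{D/n}+CMD/n.
\]
For $N=1$ this has already been shown. Finally, Lemma~\ref{lem:basic} gives $b^2D\le n\eta\eps$ and $b^2\ge M\eta$. So the first term is at most $C\sqrt{\eta\eps}$ and the second is at most $C\eps$.
\end{proof}

\subsection{Step 4: Peeling and conclusion}

Integrating the high-probability bound would leave a term $M/n$, which can exceed $\eps_r(n)$. We therefore treat the expectation separately.

\begin{lemma}\label{lem:peel}
Let Assumptions~\ref{a:loss}--\ref{a:bern} hold on a nonempty compact $T\subseteq\M_d$. Suppose that for some $r$ we have $\eps=\eps_r(n)<M$ and $\E Z_T(\eta)\le C\sqrt{\eta\eps}$ for all $\eta\ge\eps$. Then both conclusions of Theorem~\ref{thm:upper} hold for $T$ and this $r$.
\end{lemma}

\begin{proof}
Let $\bar\Delta$ minimize $\Ex$ on $T$, and put $\eta_k=2^k\eps$. Suppose that $\Ex(\hat\Delta)>2\Ex(\bar\Delta)$ and $\Ex(\hat\Delta)\in(\eta_k/2,\eta_k]$. Empirical optimality gives $\eta_k/4<\Ex(\hat\Delta)-\Ex(\bar\Delta)\le2Z_T(\eta_k)$. So the event $A_k=\{Z_T(\eta_k)>\eta_k/8\}$ occurs.

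\emph{Deviation.} By Lemma~\ref{lem:basic}(b,d), $\sigma(\eta)^2\le6v\eta$ for $\eta\ge\eps$. Thus \eqref{eq:talagrand} gives $\PP(A_k)\le\exp(-cn\eta_k/(v+M))$ once $k$ exceeds an absolute constant. The sum of these bounds over all $\eta_k\ge C\eps+C(v+M)\log(e/\delta)/n$ is at most $\delta$.

\emph{Expectation.} It suffices to show that $\sum_{k\ge8}\eta_k\PP(A_k)\le C\eps$. Let $X_j^{(k)}$ be the function
\[
 \Delta\mapsto n^{-1}\bigl[\ell_\Delta(z_j)-\ell_{\Delta^*}(z_j)-\Ex(\Delta)\bigr],
\]
a centered random element of the space of continuous functions on $T_{\eta_k}$. Then $Z_T(\eta_k)=\norm{\sum_jX_j^{(k)}}_\infty$. Put $t=\eta_k/104$ and $\pi_k=\PP(\max_j\norm{X_j^{(k)}}_\infty>t)$. Doob's inequality gives $p:=\PP(S^*>t)\le\E Z_T(\eta_k)/t\le C2^{-k/2}$. Two applications of \eqref{eq:hj} give
\[
 \PP(A_k)\le\PP(S^*>13t)\le(p^2+\pi_k)^2+\pi_k\le C4^{-k}+3\pi_k.
\]
It remains to show that $\sum_{k\ge8}2^k\pi_k\le C$.

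If $\eps\ge M/n$, then $\norm{X_j^{(k)}}_\infty\le2\eps<t$, so $\pi_k=0$. Suppose $\eps<M/n$. Then
\[
 D_r(\eps)=n\eps^2/b(\eps)^2\le n\eps/M<1.
\]
Hence $u_1(\eps)<e-1$ and $\log(1+u_1(\eps))\ge u_1(\eps)/2$. It follows that
\[
 n\eps^2=\Psi_r(\eps)\ge\tfrac12G^2a(\eps)^2ds_1\ge\tfrac12G^2a(\eps)^2\E\norm x^2.
\]
Put $\zeta_j=2Ga(\eps)(\norm{x_j}+\E\norm x)/(n\eps)$, so that $n\E\zeta_1^2\le32$. Since $a(\eta_k)\le2^{k/2}a(\eps)$, we have $\norm{X_j^{(k)}}_\infty\le2^{k/2}\eps\zeta_j$. Therefore
\[
 \sum_{k\ge8}2^k\pi_k\le n\sum_{k\ge8}2^k\,\PP(104^2\zeta_1^2>2^k)\le2\cdot104^2\,n\E\zeta_1^2\le C.\qedhere
\]
\end{proof}

Theorem~\ref{thm:upper} is trivial if $\eps_r(n)=M$. Otherwise it follows from Proposition~\ref{prop:modulus} and Lemma~\ref{lem:peel}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}: Lower Bound}\label{sec:lower}

Each of the first $r$ columns of $\Delta$ will face a separate search problem. The loss has many small bumps with random signs, and only one of the signs is correlated with the label. A further type of input supplies the quadratic growth.

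\subsection{Allocation among the columns}

We may assume $s_r>0$, since dropping indices with $s_i=0$ does not change the rate. Let $\eps=\eps_r(n)$, and evaluate $a,b,u_i$ and $D=D_r$ at $\eps$. Then
\begin{equation}\label{eq:facts}
 n\eps^2\le b^2D,\qquad \eps\le b\le M,\qquad b^2\le V\eps,\qquad \lambda a^2\le\eps,\qquad a\le R.
\end{equation}
Fix absolute constants $0<\beta\le1/10$ and $0<\alpha\le\beta/8000$. Any such pair works in this section. For $i\le r$ define
\begin{gather*}
 \omega_i=\frac{d\log(1+u_i)}{D},\qquad a_i=\alpha a\sqrt{\omega_i},\qquad \delta_i=\frac{a_i}{32\sqrt{1+u_i}},\\
 b_i=b\sqrt{\frac{\omega_iu_i}{1+u_i}},\qquad m_i=\frac{\omega_i^2\eps^2}{b_i^2}.
\end{gather*}
The weights $\omega_i$ sum to one, and $G\delta_i\sqrt{s_i}=\alpha b_i/32$.

Let $\Theta_i$ be a maximal $4\delta_i$-separated subset of the ball of radius $a_i$ in $\R^d$, chosen to contain $0$. By volume comparison, $|\Theta_i|\ge(8\sqrt{1+u_i})^d$. We have
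\[
 m_i=\frac{\eps^2d}{b^2D}\Bigl(1+\frac1{u_i}\Bigr)\log(1+u_i)\le\frac{\eps^2d}{b^2D}\bigl(1+\log(1+u_i)\bigr).
\]
Together with \eqref{eq:facts} and $n\ge rd$, this gives
\begin{equation}\label{eq:info}
 nm_i\le2\log|\Theta_i|,\qquad \sum_im_i\le\frac{rd}{n}+\frac{\eps^2}{b^2}\le2.
\end{equation}
Column $i$ receives the following sampling probability, input length, bump height and label bias:
\[
 p_i=\frac1{10}\Bigl(\omega_i+m_i+\frac{s_i}{\tr\Sigma}+\frac1r\Bigr),\quad
 t_i=\sqrt{\frac{s_i}{10p_i}},\quad h_i=\frac{\alpha b_i}{500\sqrt{p_i}},\quad \beta_i=\beta\sqrt{\frac{m_i}{p_i}}.
\]
Then $p_0:=1-\sum_{i=1}^rp_i\ge1/2$, and
\begin{equation}\label{eq:sizes}
 t_i^2\le\tr\Sigma,\qquad \beta_i\le1/3,\qquad h_i\le M/2,\qquad 4h_i\le G\delta_it_i.
\end{equation}
The first three bounds use $10p_i\ge s_i/\tr\Sigma$, $10p_i\ge m_i$ and $10p_i\ge\omega_i$, respectively. The last reduces to $32\sqrt{10}\le125$. The gain from locating the correct bump will be
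\begin{equation}\label{eq:depth}
 \eta_i:=p_i\beta_ih_i=\frac{\alpha\beta}{500}\,\omega_i\eps,
 \qquad\text{and}\qquad \lambda a_i^2\le500\frac\alpha\beta\,\eta_i\le\frac{\eta_i}{16}.
\end{equation}

\subsection{The hard problems}

For $\vartheta\in\Theta_i$ let $\psi_{i,\vartheta}(w)=(1-\norm{w-\vartheta}^2/\delta_i^2)_+$. For fixed $i$ these functions are $(2/\delta_i)$-Lipschitz and have disjoint supports. Given $\theta\in\Theta=\prod_{i\le r}\Theta_i$, we define a law $P_\theta$ and attach a function $\varphi_x$ to each possible input.

\begin{itemize}
\item \emph{Type $i\in\{1,\dots,r\}$, with probability $p_i$.} Draw $\tau$ uniformly from $\{\pm1\}^{\Theta_i}$ and set $x=t_{i,\tau}e_i$. Here the $t_{i,\tau}\in[t_i/2,t_i]$ are fixed distinct numbers, different from $t_0:=\sqrt{s_d}/2$. Draw $y\in\{\pm1\}$ with mean $\beta_i\tau_{\theta_i}$. Put
\[
 \varphi_x(v)=h_i\sum_{\vartheta\in\Theta_i}\tau_\vartheta\,\psi_{i,\vartheta}(v/t_{i,\tau}).
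\]
\item \emph{Type $0$, with probability $p_0$.} Draw $\xi$ uniformly from $\{\pm1\}^d$ and set $x=t_0\xi$, $y=-1$. Put
\[
 \varphi_x(v)=(2\lambda/p_0)\min\{\norm v^2/t_0^2,\,50R^2\}.
\]
If $s_d=0$, then $\lambda=0$ by \eqref{eq:compat}, and we put $\varphi_x=0$.
\end{itemize}

The law of $x$ has finite support and does not depend on $\theta$. It satisfies $\norm x^2\le\tr\Sigma$ and $\E xx^\top\preceq\Sigma/10+s_dI/4\preceq\Sigma$. By \eqref{eq:sizes} and \eqref{eq:compat}, every $\varphi_x$ is $G$-Lipschitz with values in $[-M/2,M/2]$.

Take $W_0=KI$, with $K$ so large that the balls $\{Kx+v:\norm v\le R\norm x\}$ belonging to different inputs are at distance at least $M/G$ from each other. On these balls set $g(Kx+v)=\varphi_x(v)/L$. This function is $L_g$-Lipschitz on their union, so McShane's theorem extends it to an $L_g$-Lipschitz function on $\R^d$. Let $\ell(t,y)$ be $M/2-Lyt$ clipped to $[0,M]$, for labels $y=\pm1$. Assumptions~\ref{a:loss} and~\ref{a:input} hold, and
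\begin{equation}\label{eq:loss}
 \ell_\Delta(x,y)=M/2-y\,\varphi_x(\Delta x)\qquad(\Delta\in\M_d).
\end{equation}

\subsection{Growth and the Bernstein condition}

Put $k_i=\eta_i/\delta_i^2$ and $\nu_i=k_i/(k_i+2\lambda)$. By \eqref{eq:depth}, $k_i\ge16\lambda$, so $\nu_i\in[1/2,1]$. Define
\[
 \Delta_\theta^*=\sum_{i\le r}\nu_i\theta_ie_i^\top.
\]
This matrix lies in $\M_r$, since $\sum_ia_i^2\le\alpha^2R^2$. Call $\theta$ \emph{good} if $\norm{\Delta^*_\theta\xi}\le R$ for all $\xi\in\{\pm1\}^d$.

\begin{lemma}\label{lem:good}
After each $\Theta_i$ is replaced by a suitable orthogonal image, at least three quarters of the elements of $\Theta$ are good.
\end{lemma}

\begin{proof}
Apply independent Haar orthogonal matrices to the sets $\Theta_i$. For fixed $\theta$, the first $r$ columns of $\Delta^*_\theta$ are then distributed as $Q\diag(\nu_i\norm{\theta_i})$, where $Q\in\R^{d\times r}$ has independent columns uniform on the sphere. Thus $\max_\xi\norm{\Delta_\theta^*\xi}\le\alpha R\opnorm Q$. Let $\Gamma$ be a standard Gaussian $d\times r$ matrix. Jensen's inequality, applied to the lengths of its columns, gives
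\[
 \E\opnorm Q\le\frac{\E\opnorm\Gamma}{\E\norm{\Gamma e_1}}\le\frac{2\sqrt d}{\sqrt{d/2}}\le3.
\]
By Markov's inequality, the expected fraction of elements that are not good is at most $3\alpha\le1/4$.
\end{proof}

We fix such a choice of the sets $\Theta_i$.

\begin{lemma}\label{lem:valid}
Let $\theta$ be good, $P=P_\theta$ and $\Delta^*=\Delta^*_\theta$. For $\Delta\in\M_d$ and $H=\Delta-\Delta^*$,
\begin{equation}\label{eq:excess}
 \Ex(\Delta)\ge\lambda\frob H^2+\frac12\sum_{i\le r}\eta_i\min\{1,\norm{He_i}^2/\delta_i^2\}.
\end{equation}
Assumption~\ref{a:bern} and \eqref{eq:uppergrowth} also hold on $\M_d$. In particular, the problem belongs to $\mathcal P_r$.
\end{lemma}

\begin{proof}
Put $F_i(w)=2\lambda\norm w^2-\eta_i\psi_{i,\theta_i}(w)$. By \eqref{eq:loss} and $\E\norm{\Delta\xi}^2=\frob\Delta^2$,
\begin{equation}\label{eq:risk}
 P\ell_\Delta=\frac M2+\sum_{i\le r}F_i(\Delta e_i)+2\lambda\sum_{i>r}\norm{\Delta e_i}^2
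 -2\lambda\,\E\bigl(\norm{\Delta\xi}^2-50R^2\bigr)_+.
\end{equation}
The function $F_i$ is the minimum of $2\lambda\norm w^2$ and $2\lambda\norm w^2-\eta_i+k_i\norm{w-\theta_i}^2$. Write $v=w-\nu_i\theta_i$ and $F_i^*=-\eta_i+2\lambda\nu_i\norm{\theta_i}^2$. Completing the square gives
\[
 F_i(w)-F_i^*=\min\bigl\{2\lambda\norm w^2-F_i^*,\ (2\lambda+k_i)\norm v^2\bigr\}.
\]
Since $\norm w^2\ge\frac34\norm v^2-3a_i^2$, the first entry is at least $\frac32\lambda\norm v^2+\eta_i-8\lambda a_i^2$. By \eqref{eq:depth}, this is at least $\frac32\lambda\norm v^2+\eta_i/2$. Therefore
\begin{equation}\label{eq:column}
 \tfrac32\lambda\norm v^2+\tfrac12\eta_i\min\{1,\norm v^2/\delta_i^2\}\le F_i(w)-F_i^*\le(2\lambda+k_i)\norm v^2.
\end{equation}

Because $\theta$ is good, the last term of \eqref{eq:risk} vanishes at $\Delta^*$, and $\norm{\Delta\xi}^2\le2R^2+2\norm{H\xi}^2$. Use $(A-B)_+\le A^2/(4B)$, $\E\norm{H\xi}^4\le3\frob H^4$ and $\frob H\le2R$ to get
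\[
 \E\bigl(\norm{\Delta\xi}^2-50R^2\bigr)_+\le\E\bigl(2\norm{H\xi}^2-48R^2\bigr)_+\le\frac{\E\norm{H\xi}^4}{48R^2}\le\frac14\frob H^2.
\]
Substituting this and \eqref{eq:column} into \eqref{eq:risk} proves \eqref{eq:excess}. The upper bound in \eqref{eq:column} gives \eqref{eq:uppergrowth}, since $2\lambda\le k_i\le C(1+u_1)\eps/a^2$.

For the Bernstein condition, assume $V<\infty$. On inputs of type $i\ge1$ we have $|\ell_\Delta-\ell_{\Delta^*}|\le2h_i\min\{1,\norm{He_i}/\delta_i\}$, and
\[
 4p_ih_i^2\le\frac{4\alpha^2\omega_iV\eps}{500^2}\le\frac{V\eta_i}{2}.
\]
On inputs of type $0$ we have $|\ell_\Delta-\ell_{\Delta^*}|\le(4\lambda/p_0)\sqrt{50}\,R\norm{H\xi}$. By \eqref{eq:compat}, their contribution to the second moment is at most $1600\lambda^2R^2\frob H^2\le V\lambda\frob H^2$. The total is at most $V$ times the right side of \eqref{eq:excess}.
\end{proof}

\subsection{Assembly of the proof}

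Draw $\theta$ uniformly from the whole product $\Theta$, and draw the sample $S$ from $P_\theta^n$. Let $P_\theta^{(i)}$ be obtained from $P_\theta$ by making the labels of type $i$ unbiased. This law does not depend on $\theta_i$, and $\mathrm{KL}(P_\theta\|P_\theta^{(i)})\le p_i\beta_i^2=\beta^2m_i$. The coordinates of $\theta$ are independent, so \eqref{eq:info} gives
\[
 I(\theta_i;S)\le I\bigl(\theta_i;S\mid(\theta_j)_{j\ne i}\bigr)\le n\beta^2m_i\le\tfrac1{50}\log|\Theta_i|.
\]
As $|\Theta_i|\ge8$, Fano's inequality shows that every guess of $\theta_i$ is wrong with probability at least $1-\frac1{50}-\frac13\ge\frac12$.

The set $\nu_i\Theta_i$ is $2\delta_i$-separated. Rounding $\hat\Delta e_i$ to this set shows that any estimator has $\norm{(\hat\Delta-\Delta_\theta^*)e_i}\ge\delta_i$ with probability at least $1/2$. By Lemma~\ref{lem:good}, with probability at least $1/4$ this happens and $\theta$ is good. Now \eqref{eq:excess} gives
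\[
 \max_{\theta\text{ good}}\E_\theta\,\Ex(\hat\Delta)\ge\E\bigl[\Ex(\hat\Delta)\mathbf 1\{\theta\text{ good}\}\bigr]
 \ge\frac18\sum_i\eta_i=\frac{\alpha\beta}{4000}\,\eps.
\]
The good $\theta$ form the required family. The minimax upper bound is Theorem~\ref{thm:upper} with $T=\M_r$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:rank}: Rank Selection}\label{sec:rank}

\subsection{Over-ranking, ERM version}

Use the problem of Section~\ref{sec:lower} with $\theta=0$, which is good and has $\Delta^*=0$. We will take $\beta$, and then $\alpha/\beta$, to be small absolute constants.

For $\vartheta\in\Theta_i$, let $X_{i,\vartheta}$ be the sum of $y\tau_\vartheta$ over the examples of type $i$. By \eqref{eq:loss},
\[
 P_n\ell_\Delta=\frac M2+\Pi(\Delta)-\sum_{i\le r}f_i(\Delta e_i),\qquad
 f_i=\frac{h_i}{n}\sum_{\vartheta\in\Theta_i}X_{i,\vartheta}\psi_{i,\vartheta},
\]
where $\Pi\ge0$ collects the terms of type $0$. Put
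\[
 Y_i=\frac{h_i}{n}\Bigl(\max_{\vartheta\in\Theta_i}(X_{i,\vartheta})_+-(X_{i,0})_+\Bigr)\ge0.
\]

\begin{lemma}\label{lem:spurious}
There is an absolute constant $c_1>0$ such that $\PP(Y_i\ge\eta_i)\ge c_1$ whenever $\beta$ is below an absolute constant.
\end{lemma}

\begin{proof}
The number $N$ of examples of type $i$ has mean $\bar N=np_i\ge1/10$. By the Paley--Zygmund and Markov inequalities, $\bar N/2\le N\le100\bar N$ with probability at least $\frac1{44}-\frac1{100}$. Condition on such a value of $N$.

The variables $X_{i,\vartheta}$, $\vartheta\in\Theta_i$, are then independent. For $\vartheta\ne0$ they are sums of $N$ uniform signs, and $X_{i,0}$ is a sum of $N$ signs with mean $\beta_i\le1/3$. The fourth central moment of $X_{i,0}$ is at most $C$ times its squared variance, so $\PP(X_{i,0}\le N\beta_i)\ge c$.

For $\vartheta\ne0$ we use the standard binomial estimate $\PP(X_{i,\vartheta}\ge t)\ge ce^{-Ct^2/N}$, valid for $0\le t\le N$. Take $t=3N\beta_i$. By \eqref{eq:info}, $t^2/N\le1800\beta^2\log|\Theta_i|$, so for small $\beta$ the probability is at least $c/|\Theta_i|$. Hence, with probability bounded below by an absolute constant, $X_{i,0}\le N\beta_i$ and some $X_{i,\vartheta}\ge3N\beta_i$. In that case $Y_i\ge2N\beta_ih_i/n\ge\eta_i$.
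\end{proof}

The maximum of $f_i$ is attained at a point of $\Theta_i$ or, if that maximum is zero, at any point of norm $\delta_i$. Let $\tilde\Delta\in\M_r$ have these maximizers as its first $r$ columns and zeros elsewhere. If $\norm{\hat\Delta e_i}<\delta_i$, then $f_i(\hat\Delta e_i)\le\max f_i-Y_i$. So $P_n\ell_{\hat\Delta}\le P_n\ell_{\tilde\Delta}$ implies
\[
 \sum_iY_i\mathbf 1\{\norm{\hat\Delta e_i}<\delta_i\}\le\Pi(\tilde\Delta),
\]
and therefore
\[
 \sum_i\eta_i\mathbf 1\{\norm{\hat\Delta e_i}\ge\delta_i\}\ge\sum_i\eta_i\mathbf 1\{Y_i\ge\eta_i\}-\Pi(\tilde\Delta).
\]
Given the types of all examples, $\tilde\Delta$ is independent of the vectors $\xi$. By \eqref{eq:depth},
\[
 \E\Pi(\tilde\Delta)\le4\lambda\sum_ia_i^2\le2000\frac\alpha\beta\sum_i\eta_i.
\]
Take $\alpha/\beta\le\min\{1/8000,c_1/4000\}$. Lemma~\ref{lem:spurious} and \eqref{eq:excess} then give $\E\,\Ex(\hat\Delta)\ge(c_1/4)\sum_i\eta_i\ge c\,\eps_r(n)$. This proves (a).

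\subsection{Over-ranking, adaptive version}

Condition on the first part of the sample, and let $T$ be the set of at most $d$ candidates. The hold-out estimator is an ERM over $T$ on $m=\lfloor n/2\rfloor$ fresh examples. Suppose $\eps_1(m)<M$. Bounding a maximum by a root sum of squares and using Lemma~\ref{lem:basic}(b,d), we get
\[
 \E Z_T(\eta)\le\sqrt{d\,\sigma(\eta)^2/m}\le\sqrt{6\Psi_1(\eta)/m}\le\sqrt{6\eta\,\eps_1(m)}
 \qquad(\eta\ge\eps_1(m)).
\]
Lemma~\ref{lem:peel} places no rank restriction on $T$, so it applies with the rate $\eps_1(m)$. The conditional expected excess risk is thus at most $2\min_T\Ex+C\eps_1(m)$. This bound is trivial if $\eps_1(m)=M$.

Now average over the first part of the sample and apply Theorem~\ref{thm:upper} to the $k$th candidate. Both parts contain at least $n/3$ examples, so by Lemma~\ref{lem:basic}(c) the two rates that appear are at most $3\eps_k(n)$. This proves (b).\hfill$\square$

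\section{Related Work}\label{sec:related}

\subsection{Theory of LoRA fine-tuning}

The model and the questions are taken from \citet{arunan}, as is the contrast between constrained ERM and adaptive estimators. That contrast is analyzed there for Gaussian trace regression, and the validation bound there has an additive term of order $n^{-1/2}$. Theorem~\ref{thm:rank} treats nonlinear models and has no such term. \citet{kratsios} bound the generalization gap of multilayer LoRA with one frozen random factor by $\tilde O(\sqrt{r/n})$ for a fixed architecture.

\subsection{Vector-valued prediction}

The inequality of \citet{maurer} gives the slow rate $\sqrt{d/n}$ on a Frobenius ball, with no dependence on rank. The same mechanism lies behind the upper bound in Corollary~\ref{cor:bounded}. \citet{pinto} apply Gaussian complexity bounds to networks with low-rank layers. \citet{daniely} and \citet{magen} prove shattering bounds for $g(Wx)$ by Lipschitz extension. \citet{schliserman}, building on \citet{feldman}, show that the slow rate is tight for ERM up to logarithms even for convex losses. These lower bounds concern uniform convergence or ERM without curvature. Theorem~\ref{thm:lower} covers fast rates, all estimators in the class, and each rank and spectrum.

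\subsection{Low-rank estimation and fast rates}

The rate $rd/n$ for linear matrix measurements is classical \citep{candes,negahban}, and covering low-rank matrices through their factors follows \citet{candes}. \citet{alquier} treat regularized estimation with Lipschitz losses over convex classes.

Localization and peeling are standard \citep{bbm}. Under quadratic growth, chaining gives rates without logarithms \citep[Section~5.8]{vdv}. \citet{zekhnini} recently gave finite-sample bounds of order $p/n$ for nonconvex problems on subsets of $\R^p$ with a unique minimizer. Such arguments count parameters, which here leads to $d^2/n$, or to $rd/n$ if the rank constraint is used. In classification, \citet{massart} showed that a logarithmic factor in fast rates can be unavoidable. The adaptivity of hold-out to the Bernstein constant goes back to \citet{blanchard}.

The sum in \eqref{eq:intro} has the form of an information gain \citep{srinivas}, cut off at rank $r$. The clipping in Lemma~\ref{lem:contract} is in the spirit of truncation arguments in robust mean estimation \citep{lugosi}, though here it enters only the analysis.

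\section{Discussion and Open Questions}\label{sec:discussion}

\subsection{Scope and limitations}

The rate is a worst case over Lipschitz pretrained models. The hard model depends on $n$, is highly nonconvex and has a very large $W_0$, so a particular network may admit a better rate. The constant $\lambda$ may itself depend on $d$, as the discussion before \eqref{eq:compat} shows. All dependence on it is explicit in our bounds.

The lower bound requires $n\ge rd$ and concerns estimators that return an adaptation in $\M_d$. It is stated for Frobenius balls. For the smaller class $\frob B\frob A\le R$, the upper bound always applies, and the hard targets belong to the class whenever $r\,a(\eps)^2\le R^2$. This holds for $r=1$, and for every $r$ if $\lambda>0$ and $n$ is large. We do not address the cost of computing an ERM.

\subsection{Open questions}

\begin{enumerate}
\item How does the rate change if $\opnorm{W_0}$ is at most of order $R$, or if $g$ has a prescribed architecture?
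\item What replaces $\eps_r(n)$ when several layers are adapted together?
\item For which nonlinear models can a polynomial-time method attain $\eps_r(n)$?
\end{enumerate}

\end{document}
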